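# A Smooth Fork Limits Flat-Minimum Selection by Transient Freezing in Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transient freezing has been proposed to explain why stochastic gradient descent (SGD) ends in flat minima: a valley splits, noise moves the iterate between the branches, and hopping stops as the barrier grows. In the model supporting this proposal the ridge is a kink, and the probability of the sharper branch falls as a power of the training time. We determine what the mechanism can achieve when the loss is smooth. Consider discrete SGD with learning rate $\eta\to0$ in any fixed dimension, taking order $N$ steps to pass a nondegenerate fork with branches of equal depth. The noise is bounded and does not vanish along the splitting direction. The passage is slow, with $N\ge\eta^{-2-\kappa}$ for some $\kappa>0$ and $\log N=o(1/\eta)$. We prove that noise delays freezing, and we obtain an asymptotic formula for the log-odds of the branches. Any fixed bias requires $N\ge\exp(c\eta^{-1/5})$, and the exponent $1/5$ is attained. If the noise covariance is a Lipschitz function of the Hessian, at least $\exp(c\eta^{-1/3})$ steps are required. With one fast coordinate, unskewed noise and generic flatness contrast, we find the exact exponents $3/7$ and $5/9$ for two classes of such noise laws. In the second class, which contains every smooth log-concave law with positive slope, freezing selects the *sharper* valley.

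## I. Introduction

A neural network typically has many solutions of nearly equal training loss, and the optimizer decides which one is returned. Flat solutions have long been associated with good generalization [2,3]. The covariance of mini-batch noise is correlated with the Hessian, so sharp valleys are expected to be noisier and easier to leave [4–6]. Large-deviation theory makes such comparisons precise for a fixed landscape and long times [7].

Yang, Zhang, Ouyang, Tang and Tu [1] argued that the decision is made during a transient. In their model a valley splits into two branches of equal depth as a slow coordinate $y$ advances. Hopping between the branches stops at a freezing point, which stronger noise postpones. Their approximate analysis gives

$$
P_{\rm flat}\approx\Big[1+\gamma^{-1/2}\big(\sqrt{\Delta_S}/\varepsilon\Phi\big)^{1-\gamma}\Big]^{-1}.\tag{1}
$$

Here $\gamma>1$ is the curvature ratio, $\Delta_S$ is the noise level, $\varepsilon$ is a constant, and $\Phi$ is proportional to the speed of $y$. This is a power law in the training time, of the kind found by Huse and Fisher for slowly cooled two-level systems [8]. It predicts reliable selection in polynomial time.

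Their landscape consists of two parabolas joined at a kink. The branches therefore have different curvatures from the moment they appear, and the trajectory never meets a region of negative curvature. A nondegenerate smooth fork has neither property. How much selection can freezing produce there?

Slow passage through a fork has been studied in other settings. Kondepudi and Nelson analyzed selection by a weak constant bias [9]. Berglund and Gentz gave a rigorous description of sample paths for a symmetric drift with additive noise [10]. Their regime corresponds to $\eta^2N\ll1$ in our notation, where there is no phase of activated hopping. We are not aware of a rigorous result on branch probabilities in the opposite regime with state-dependent noise. It is also known that SGD can prefer sharp minima when the noise is not dictated by the curvature [11,12]. The reversal found below occurs when the noise variance is an increasing function of the curvature.

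Here we solve the freezing problem for slow passage through a nondegenerate smooth fork of equal depth, in fixed dimension and with bounded, nonvanishing noise. We treat the discrete algorithm, with no diffusion or quasi-steady-state approximation. The delay of freezing survives, but the power law (1) does not. Selection takes stretched-exponential time, and Hessian alignment makes it slower.

## II. Results

### A. A smooth fork with mini-batch noise

Let $\theta=(x,z)\in\mathbb R\times\mathbb R^{d-1}$, and let $L(\theta,y)$ be $C^\infty$ near the origin. As in [1], $y$ is the slow training direction and $x$ is the splitting direction. The stiff directions $z$ are absent if $d=1$. The gradient $\nabla$ and Hessian $H$ refer to $\theta$, and $\mathbb E_n$ is expectation given the past. We make three assumptions near the origin.

**(F) Fork.** At the origin, $\nabla L=0$ and $H=\operatorname{diag}(0,A)$ with $A$ positive definite. Let $z=\zeta(x,y)$ be the valley floor, defined by $\nabla_zL=0$, and put $\bar L(x,y)=L(x,\zeta(x,y),y)$. For some $a>0$,

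$$
\bar L_x=a(x^3-xy)+O(x^4+y^2).
$$

The two minima $x_\pm(y)=\pm\sqrt y+O(y)$ that exist for small $y>0$ have equal loss.

**(N) Noise.** The iterates obey

$$
\theta_{n+1}=\theta_n-\eta\big(\nabla L(\theta_n,y_n)+\xi_n\big).
$$

The noise is uniformly bounded, $\mathbb E_n\xi_n=0$, and $\mathbb E_n\xi_n\xi_n^{\mathsf T}=\Sigma(\theta_n,y_n)$ with $\Sigma$ Lipschitz. Let $\mathbf t=(1,\zeta_x(x,0))$ be the tangent to the floor at $y=0$, and let $s(x)=\mathbf t^{\mathsf T}\Sigma\,\mathbf t$ there. We assume that $s_0=s(0)>0$ and that $s'(0)$ exists, and put $\alpha=s'(0)/s_0$.

**(S) Sweep.** The increments $y_{n+1}-y_n$ lie in $[c/N,C/N]$ and have conditional mean $(1+O(|\theta_n|+|y_n|))/N$.

Independent mini-batches drawn from finitely many smooth sample losses satisfy (N) whenever $s_0>0$. Assumption (S) allows a prescribed sweep. It also allows ordinary SGD on a fixed loss. For this, train a parameter $Y$ that enters through $y=\varsigma Y$, where every sample loss has negative $y$-derivative at the origin. Then $N\asymp1/(\eta\varsigma^2)$.

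The run starts at the local minimizer for $y=-y_0$ and stops when $y\ge y_0$, with $y_0>0$ small and fixed. Let $P_+$ be the probability that the final $x$ is positive, let $P_-=1-P_+$, and put

$$
G=\log(P_+/P_-).
$$

Let $y_{\rm freeze}$ be the value of $y$ at the last sign change of $x$. With probability tending to one, the final sign also identifies the minimum reached by gradient-flow continuation in $\theta$ (Appendix A 2).

We fix $L$, $\Sigma$ and $\kappa>0$, and take the limit

$$
\eta\to0,\qquad N\ge\eta^{-2-\kappa},\qquad \eta\log N\to0.\tag{2}
$$

The lower bound on $N$ leaves time for hopping. The upper bound makes freezing occur near the fork. The relevant scales are

$$
\Delta=\frac{\eta s_0}{2},\qquad \Lambda=\log(\eta^2N),\qquad r=\Big(\frac{4\Delta\Lambda}{a}\Big)^{1/4}.
$$

Under (2), $\Lambda\asymp\log N$ and $r\to0$.

The flatness contrast is governed by $\chi=-\partial_x^5\bar L(0,0)/(24a)$. Appendix A 5 shows that

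$$
\frac{\bar L_{xx}(x_-,y)}{\bar L_{xx}(x_+,y)}=1+\frac85\chi\sqrt y+O(y).\tag{3}
$$

Thus the valley $x>0$ is the flatter one if $\chi>0$. An example with $d=1$, $a=1$ and $\chi=5/4$ is

$$
L(x,y)=-y+\tfrac14(x^2-y)^2(1-x).\tag{4}
$$

### B. Noise delays freezing, but selection takes stretched-exponential time

**Theorem 1.** *Under* (F), (N), (S) *and* (2), $y_{\rm freeze}/r^2\to1$ *in probability, and*

$$
G=-\Big(\frac{16}{15}\alpha+o(1)\Big)\,r\Lambda+o(1).\tag{5}
$$

The first statement gives $y_{\rm freeze}\sim(4\Delta\Lambda/a)^{1/2}$, which confirms that stronger noise postpones freezing. The second shows how little the delay achieves, because $r\Lambda\asymp\eta^{1/4}(\log N)^{5/4}$.

**Corollary 2.** *Assume* (F), (N), (S), $\eta\to0$ *and* $N\ge\eta^{-2-\kappa}$.

1. *If $P_+$ stays bounded away from $1/2$, then $N\ge\exp(c\eta^{-1/5})$ for some $c>0$ and all small $\eta$.*
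2. *If $\eta\log N\to0$, each valley has probability at least $N^{-o(1)}$.*
3. *If $\alpha\ne0$ and $\eta^{-1/5}\ll\log N\ll\eta^{-1}$, the valley on the side of smaller noise has probability tending to one.*

*Proof.* If part 1 failed, then $\eta^{1/5}\log N\to0$ along a subsequence. There (2) holds and (5) gives $G\to0$, a contradiction. Parts 2 and 3 follow directly from (5). ∎

Parts 1 and 2 hold for any definition of flatness, and part 2 excludes a power law such as (1). Part 3 shows that the exponent $1/5$ is optimal.

The contrast $\chi$ does not appear in (5). For example, take the loss (4), with the two sample losses $L\pm(x+\alpha x^2/4)$ and batch size one. Changing the sign of $\alpha$ changes the selected valley and leaves the landscape untouched.

### C. Hessian-aligned noise is slower and can select the sharper valley

The law $\Sigma\propto H$ cannot hold across a smooth ridge, where $H$ has a negative eigenvalue. We therefore consider $\Sigma=\phi(H)$, where a scalar function $\phi$ acts on the eigenvalues and $\phi(0)=s_0>0$.

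**Theorem 3.** *Assume* (F), (N), (S), (2), *and $\Sigma=\phi(H)$ with $\phi$ Lipschitz. Then $\alpha=0$ and*

$$
G=O(r^2\Lambda)+o(1).\tag{6}
$$

*Suppose in addition that $d=1$, $\mathbb E_n\xi_n^3=0$ and $\chi>0$, so that $P_+=P_{\rm flat}$.*

*(i) If $\phi(H)=s_0(1+k|H|)$ with $k>0$, then*

$$
G=\Big(\frac{128}{135\sqrt3}\,ka\chi+o(1)\Big)r^3\Lambda+o(1).\tag{7}
$$

*(ii) If $\phi$ is $C^3$ near zero and $\psi=s_0/\phi$, then*

$$
G=-\Big(\frac{256}{525}\,\psi''(0)\,a^2\chi+o(1)\Big)r^5\Lambda+o(1).\tag{8}
$$

Since $r^j\Lambda$ is of order one when $\log N\asymp\eta^{-j/(j+4)}$, we obtain the following thresholds within (2). Far below a threshold, $P_\pm\to1/2$. Far above an exact threshold, the listed valley has probability tending to one. The last two rows use the additional assumptions of Theorem 3.

| Noise | Threshold for $\log N$ | Selected valley |
|---|---|---|
| $\alpha\ne0$, any $d$ | $\eta^{-1/5}$ | the quieter one |
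| Lipschitz $\phi(H)$, any $d$ | at least $\eta^{-1/3}$ | not determined here |
| $s_0(1+k\lvert H\rvert)$, $d=1$ | $\eta^{-3/7}$ | the flatter one |
| smooth $\phi$ with $\psi''(0)>0$, $d=1$ | $\eta^{-5/9}$ | the sharper one |

If $\phi$ is log-concave and $\phi'(0)>0$, then $\psi''(0)\ge\psi'(0)^2>0$. The last row therefore includes $s_0(1+kH)$, all its positive powers, and $s_0e^{kH}$, for $k>0$. Each is realized by a training set with two samples, namely $L\pm\int_0^x\phi(L_{xx})^{1/2}\,dx'$.

Reference [1] reports that every increasing noise law behaves alike in its model. On the smooth loss (4), these increasing laws send SGD to the sharper valley.

The cause is a sum rule. Between any two critical points,

$$
\int L_xL_{xx}\,dx=\big[\tfrac12L_x^2\big]=0.\tag{9}
$$

The effective barrier is proportional to $\int L_x/\phi(L_{xx})\,dx$, so its term linear in the curvature vanishes. The extra noise at the convex bottom of a valley is offset by the reduced noise near the concave ridge. The quadratic term is larger for the sharper valley and raises its barrier when $1/\phi$ is convex. A kink concentrates all the negative curvature at one point and so removes this cancellation. That noise near a barrier affects relative stability is Landauer's observation [13].

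### D. Removing the noise floor stops hopping

One might try to recover (1) with $\Sigma\propto|H|$, which has $s_0=0$. The noise then vanishes at the inflection points, and these become impassable from the valley side.

**Proposition 4.** *Let $d=1$, assume* (F) *and* (S), *and suppose that the noise in the SGD update satisfies $|\xi_n|\le C|L_{xx}|^{1/2}$. There is a constant $C'$ such that, for small $\eta$ and*

$$
C'\big(\eta+(\eta N)^{-1/2}\big)\le y\le y_0,
$$

*an iterate in the convex part of either valley never recrosses that valley's inflection point, as long as it remains near the origin.*

Under (2) this threshold is $o(\sqrt\eta)$, and it does not grow with $N$. Slower training therefore does not extend the range of $y$ in which an iterate can leave a valley. We do not compute $P_\pm$ in this case.

## III. Discussion

Transient freezing combines two claims: noise extends exploration, and the extension favors flat valleys. Under our assumptions the first holds with an explicit constant. The second fails at polynomial training times. Hopping stops when the valleys are a distance of order $r$ apart, and at that distance a smooth landscape with Lipschitz noise distinguishes them only weakly.

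These results do not contradict the experiments of [1]. They show that explaining those experiments by freezing, in the small-step limit, requires an ingredient outside our assumptions. Candidates are a kink, which ReLU networks can supply, a degenerate fork, branches of unequal depth, or noise that vanishes or is unbounded. Our constants also depend on $d$, so the bounds do not cover a number of stiff directions that grows as $\eta\to0$. Nor do they cover fast passages or give numerical error bounds at a particular learning rate.

The distinction can be tested with the continuation protocol of [1]. It requires the ratio of the valleys' curvatures along the splitting direction at the freezing time. This ratio is a constant greater than one in the kinked model. At a smooth fork, Eq. (3) and Theorem 1 give $1+O((\eta\log N)^{1/4})$.

## Appendix A: Analytical results for the smooth fork

We write $\delta$ for a one-step increment, and $c,C$ for positive constants independent of $\eta$. By (2), $1/N\le\eta^2$, $\Lambda\to\infty$ and $\eta\asymp r^4/\Lambda$.

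### 1. Reduction to one coordinate

We construct a coordinate that is nearly unaffected by relaxation of the stiff directions. This is a finite-order version of the usual center-manifold reduction. A related use of gradient-flow coordinates for SGD appears in [14].

Put $q=z-\zeta(x,y)$ and write $L=\bar L(x,y)+Q(x,q,y)$, where $Q=O(|q|^2)$. Consider points with $|x|=O(R)$ and $|q|+|y|=O(R^2)$, for small $R$. Since $\zeta_x(0,0)=0$, we have $\zeta_x=O(R)$. Taylor expansion gives, for a symmetric matrix $B$,

$$
Q_q=Aq+O(R^3),\qquad Q_x=\tfrac12q^{\mathsf T}Bq+O(R^5).
$$

Gradient flow in $\theta$ at fixed $y$ satisfies

$$
\dot x=-\bar L_x-Q_x+\zeta_x\cdot Q_q=O(R^3),\qquad \dot q=-Q_q+O(R^4).
$$

Let $S$ be the symmetric solution of $SA+AS=-B$, which exists because $A$ is positive definite. Define

$$
u=x+\zeta_x\cdot q+\tfrac12q^{\mathsf T}Sq .
$$

In $\dot u$ the terms $\pm\zeta_x\cdot Q_q$ cancel, and so do the terms quadratic in $q$. Also $u=x+O(R^3)$ and $\bar L_{xx}=O(R^2)$. Hence

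$$
\dot u=-\bar L_x(u,y)+O(R^5),\qquad \nabla u=\mathbf t+O(R^2).
$$

For SGD, a second-order Taylor expansion now gives $|\delta u|+|\delta q|\le C\eta$ and

$$
\begin{aligned}
\mathbb E_n\delta u&=-\eta\bar L_x(u,y)+O(\eta R^5+\eta^2),\\
\mathbb E_n(\delta u)^2&=\eta^2\big[s(x)+O(R^2+\eta)\big],\\
\mathbb E_n\delta q&=-\eta Aq+O(\eta R^3+\eta^2).
\end{aligned}\tag{A1}
$$

The variables $(u,q,y)$ are smooth coordinates near the origin. If $d=1$, then $u=x$.

### 2. Confinement of the trajectory

Fix a large constant $M$ and set $R=(|y|+Mr^2)^{1/2}$. The *tube* is the set $|u|\le3R$, $|q|\le R^2$. The run starts with $|u|\le R$ and $q=0$. Introduce

$$
w=\frac ur,\qquad m=\frac y{r^2},\qquad \beta=4\Lambda,\qquad \tau=\eta ar^2,\qquad \nu=\frac1{Nr^2}.
$$

Then $\tau\to0$ and $\tau/\nu=2s_0\Lambda e^\Lambda$. In the tube, for $\frac12\le m\le M+2$, Eq. (A1) and (S) give, uniformly,

$$
\begin{gathered}
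\mathbb E_n\delta w=\tau\big(mw-w^3+o(1)\big),\qquad
\mathbb E_n(\delta w)^2=\frac{2\tau}\beta(1+o(1)),\\
|\delta w|\le C\eta/r,\qquad \beta|\delta w|\le Cr^3,\qquad
\delta m\asymp\nu,\qquad \mathbb E_n\delta m=\nu(1+o(1)).
\end{gathered}\tag{A2}
$$

**Lemma 5.** *For suitable fixed $y_0$ and $M$, each of the following has probability at least $1-e^{-c\Lambda}$.*

*(a) The run stays in the tube.*

*(b) For any given fixed interval $[m_1,m_2]\subset[\frac12,M+1]$ of positive length, $|w|\ge\frac34\sqrt m$ at some step with $m\in[m_1,m_2]$.*

*(c) Whenever $m\ge M+1$, we have $|u|\ge\frac12\sqrt y$.*

*Proof.* Consider three variables $X$, each in a band. For small $y_0$, Eq. (A1) gives the following bounds inside the tube, with constants independent of $M$.

| $X$ | Band | Bound on $\mathbb E_n\delta X$ | Bound on $\lvert\delta X\rvert$ |
|---|---|---|---|
| $\lvert u\rvert/R$ | $[2,3]$ | $\le-c\eta R^2$ | $C\eta/R$ |
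| $\lvert q\rvert/R^2$ | $[\frac12,1]$ | $\le-c\eta$ | $C\eta/R^2$ |
| $-\lvert u\rvert/\sqrt y$, for $m\ge M$ | $[-\frac34,-\frac12]$ | $\le-c\eta R^2$ | $C\eta/R$ |

The second row uses $\delta|q|\le q\cdot\delta q/|q|+|\delta q|^2/(2|q|)$. The relative change of each denominator is $O(\eta^2/R^2)$, which is negligible because $\eta=o(R^4)$.

In every row the drift is at most $-cR^4/\eta$ times the squared increment bound, and $R^4/\eta\ge cM^2\Lambda$. By Hoeffding's lemma, $\exp(c'M^2\Lambda X)$ is a supermartingale while $X$ is in its band, for a small fixed $c'>0$. Steps of $X$ are $o(1)$ and each band has width at least $1/4$. So each entry from below leads to an upward crossing with probability at most $\exp(-c'M^2\Lambda/8)$.

There are at most $CN\le e^{C\Lambda}$ possible entry times. For large $M$, no band is crossed upward, except with probability $e^{-\Lambda}$. The first two rows give (a).

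For (b), put $\epsilon_0=1/(8\sqrt{M+1})$. While $|w|<\frac34\sqrt m$, Eq. (A2) gives $\operatorname{sgn}(w)\,\mathbb E_n\delta w\ge-o(\tau)$. Therefore

$$
\mathbb E_n\,\delta\cosh(\epsilon_0\beta w)\ge(\epsilon_0^2-o(1))\,\beta\tau\cosh(\epsilon_0\beta w)\ge\tau .
$$

Up to and including the exit step, this hyperbolic cosine is at most $e^{\Lambda/2}$. The expected number of steps before leaving this region, the interval or the tube is thus at most $e^{\Lambda/2}/\tau$. Traversing the interval takes at least $c/\nu\ge ce^\Lambda/\tau$ steps. Markov's inequality and (a) give (b).

Part (c) follows from (b) on $[M,M+1]$ and the third row. ∎

On these events the signs of $u$ and $x$ agree and stay constant for $m\ge M+1$. At the final $y$, the same drift estimates make each half of $\{\frac12\sqrt y\le|u|\le3R,\ |q|\le R^2\}$ invariant under gradient flow. Each half contains exactly one critical point, so the flow converges to the corresponding minimum.

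### 3. A test function for inter-valley hopping

Theorems 1 and 3 follow from one proposition.

**Proposition 6.** *Assume* (F), (N), (S) *and* (2). *Let $\omega(x,y)$ be Lipschitz with $\omega(0,0)=1$, and let $r^6\le\rho\to0$. Suppose that in the tube, for $\frac12\le m\le M+2$,*

$$
\Big|\mathbb E_n\delta u+\frac{(\omega\bar L_x)(u,y)}{2\Delta}\,\mathbb E_n(\delta u)^2\Big|\le C\rho\eta r^3,\qquad
\big|\mathbb E_n(\delta u)^3\big|\le C\rho\,\frac{\eta^3}{r^3}.\tag{A3}
$$

*Suppose also that, for some $j\ge1$ and $D_0\in\mathbb R$,*

$$
D(y):=\int_{x_-(y)}^{x_+(y)}\omega\bar L_x\,dx=(D_0+o(1))\,y^{2+j/2}\qquad(y\downarrow0).
$$

*Then $y_{\rm freeze}/r^2\to1$ in probability, and*

$$
G=-\big(4D_0/a+o(1)\big)r^j\Lambda+O(\rho\Lambda)+o(1).
$$

The proof occupies this subsection and the next. It uses a test function that solves a Poisson equation, a device familiar from metastability theory [15]. We tilt the potential slightly so that the discretization and reduction errors are absorbed with a definite sign.

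**Construction.** Work on $|w|\le\bar w:=3\sqrt{2M+2}+1$ and $\frac12\le m\le M+2$. Define $V$ and $U$ by

$$
V(0,m)=0,\qquad V_w=\frac{(\omega\bar L_x)(rw,r^2m)}{ar^3},\qquad U=V-K\rho'w,
$$

where $\rho'=\rho+\eta/r+\beta^{-2}$ and $K$ is a large constant. Note that $\beta\rho'=\beta\rho+o(1)$. The function $U_w$ is Lipschitz in $(w,m)$ uniformly in $\eta$, and

$$
\beta U=\Lambda(w^4-2mw^2)+o(\Lambda).
$$

With $b=1/(4\sqrt{M+2})$, put

$$
Z_-(w)=\int_{-\bar w}^we^{-\beta U},\qquad Z_+(w)=\int_w^{\bar w}e^{-\beta U},\qquad p(m)=\frac{Z_+(-b)}{Z_+(-b)+Z_-(-b)} .
$$

Define $h(w,m)$ by $h(-\bar w,m)=0$ and

$$
h_w=\beta\lambda(m)\,e^{\beta U}\min\{pZ_-,\,(1-p)Z_+\},
$$

with $\lambda(m)$ chosen so that $h(\bar w,m)=1$. The two entries of the minimum coincide at $w=-b$, so

$$
(e^{-\beta U}h_w)_w=\beta\lambda\,\big(p-\mathbf 1\{w>-b\}\big)\,e^{-\beta U}.\tag{A4}
$$

**Size estimates.** For $|w|\le\sqrt m$, both $Z_\pm$ equal $e^{\Lambda m^2+o(\Lambda)}$. For $|w|\ge\sqrt m$, the factor multiplying $\lambda$ in $h_w$ is at most $e^{o(\Lambda)}$. Hence, uniformly,

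$$
\begin{gathered}
p,\ 1-p=e^{o(\Lambda)},\qquad \lambda=e^{-\Lambda m^2+o(\Lambda)},\\
h_w=e^{-\Lambda(2mw^2-w^4)+o(\Lambda)}\quad\text{for }|w|\le\sqrt m,
\end{gathered}\tag{A5}
$$

and $h_w\le e^{-\Lambda m^2+o(\Lambda)}$ elsewhere. In particular:

- $h_w\ge e^{-\Lambda/4}$ for $|w|\le b$;
- $h\le e^{-c\Lambda}$ for $w\le-b/4$, and $1-h\le e^{-c\Lambda}$ for $w\ge b/4$;
- $h\ge e^{-o(\Lambda)}$ for $w\ge-o(1)$.

Since $\beta U$ is $C\beta$-Lipschitz in $m$, so are the logarithms of $Z_\pm$, $p$, $1-p$, $\lambda$, $h_w$, $h$ and $1-h$. One step of $m$ therefore changes $h$ by at most $C\beta\nu\min(h,1-h)$.

The potential $V$ has minima at $w_\pm=x_\pm/r$, and $V_w=(2m+o(1))(w-w_\pm)$ as $w-w_\pm\to0$. Laplace's method thus gives the same prefactor for both wells, up to a factor $1+o(1)$. The tilt changes each $\log Z_\pm$ by $O(\beta\rho')$. Consequently

$$
\log\frac{p}{1-p}=-\frac{D(r^2m)}\Delta+O(\rho\Lambda)+o(1).\tag{A6}
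$$

**One step.** Fix $m=m_n$ and write $w=w_n$ and $d_w=\delta w$. Integrating (A4) twice gives

$$
\begin{aligned}
h(w+d_w)-h(w)={}&h_w(w)\int_0^{d_w}e^{\beta[U(w+v)-U(w)]}dv\\
&+\beta\lambda\int_0^{d_w}\!\!\int_0^ve^{\beta[U(w+v)-U(w+v')]}\big(p-\mathbf 1\{w+v'>-b\}\big)dv'dv .
\end{aligned}
$$

Because $U_w$ is Lipschitz and $\beta d_w\to0$, the first integral equals

$$
d_w+\tfrac12\beta U_wd_w^2+\tfrac16\beta^2U_w^2d_w^3+O\big(\beta|d_w|^3+\beta^3d_w^4\big).
$$

In scaled variables, (A3) says that $\mathbb E_n[d_w+\frac12\beta V_wd_w^2]$ and $\beta^2\mathbb E_nd_w^3$ are $O(\rho\tau)$. By (A2), the remainder has mean $O((\eta/r+r^6)\tau)$, and the tilt contributes $-K\rho'\tau(1+o(1))$. For large $K$, the first integral therefore has mean at most $-\rho'\tau$.

Let $g_n=\mathbf 1\{w_n>-b/2\}$. The indicator in the second integral is at least $g_n$, and its exponential factor is $1+o(1)$. So the second term has mean at most $(1+o(1))\lambda\tau(p-g_n)$.

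It remains to update $m$. If $|w_n|\le b$, this costs at most $C\beta\nu\le\rho'\tau h_w$, which the first term absorbs. Otherwise it costs at most $\nu e^{-c\Lambda}$. With $h_n=h(w_n,m_n)$, we conclude that

$$
\mathbb E_n\delta h\le(1+o(1))\lambda\tau\,(p-g_n)+\nu e^{-c\Lambda},\qquad h_{n+1}\le g_n+e^{-c\Lambda}.\tag{A7}
$$

### 4. The freezing point and the final probabilities

Fix a small $\epsilon>0$. In this subsection $c$ may depend on $\epsilon$. All processes are stopped on leaving the tube, which has probability at most $e^{-c\Lambda}$. The reflection $x\mapsto-x$ preserves the hypotheses, so each estimate has a mirror image.

**Final probabilities.** Let $p_*=\max_{|m-1|\le\epsilon}p(m)$, and put

$$
\mu_0=e^\epsilon p_*,\qquad \mu_1=e^{-\epsilon}(1-p_*),\qquad \mu=\mu_0+\mu_1,\qquad \bar p=\mu_0/\mu .
$$

Define

$$
W(m)=\exp\Big(-\frac{\mu\tau}\nu\int_m^{M+2}\lambda(m')\,dm'\Big),\qquad \Psi_n=W(m_n)(h_n-\bar p).
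$$

By (A5), $W\le e^{-\Lambda}$ for $m\le1-\epsilon/2$, and $1-W\le e^{-\Lambda}$ for $m\ge2$. Since $\beta\nu\to0$ and $\lambda\tau\to0$, we also have $\delta W\ge0$ and $\mathbb E_n\delta W=(1+o(1))\mu\lambda\tau W$.

Write $\delta\Psi=W\,\delta h+\delta W\,(h_{n+1}-\bar p)$ and apply (A7):

$$
\mathbb E_n\delta\Psi\le W\lambda\tau\Big[(1+o(1))(p-g_n)+(1+o(1))(\mu g_n-\mu_0)+e^{-c\Lambda}\Big]+\nu e^{-c\Lambda}.
$$

For $|m-1|\le\epsilon$ the bracket is negative. If $g_n=0$, this follows from $p\le e^{-\epsilon}\mu_0$. If $g_n=1$, it follows from $1-p\ge e^\epsilon\mu_1$. In both cases $e^{-c\Lambda}$ is negligible, because $\mu_0,\mu_1=e^{o(\Lambda)}$.

For $m>1+\epsilon$ the bracket is bounded and $\lambda\tau\le\nu e^{-\epsilon\Lambda}$. Thus $\mathbb E_n\delta\Psi\le\nu e^{-c\Lambda}$ for $1-\epsilon\le m\le M+1$.

Sum this inequality from the first step with $m\ge1-\epsilon$ to the first step with $m\ge M+1$. There are at most $C/\nu$ steps, and initially $|\Psi|\le e^{-\Lambda}$. At the end, Lemma 5 gives $\Psi=\mathbf 1\{\text{final }x>0\}-\bar p+O(e^{-c\Lambda})$, except with probability $e^{-c\Lambda}$. As $|\Psi|\le1$, we obtain

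$$
P_+\le\bar p+e^{-c\Lambda},\qquad\text{and hence}\qquad G\le\log\frac{p_*}{1-p_*}+2\epsilon+o(1).
$$

By (A6) and the mirror estimate, $G$ lies between the extreme values of $-D(r^2m)/\Delta$ over $|m-1|\le\epsilon$, up to an error $C\rho\Lambda+2\epsilon+o(1)$. The constant $C$ is independent of $\epsilon$. Finally,

$$
D(r^2m)/\Delta=(4D_0/a+o(1))\,m^{2+j/2}\,r^j\Lambda .
$$

Letting $\epsilon\to0$ proves the formula for $G$.

**Hopping persists until $m=1-\epsilon$.** Suppose $m\in[1-\epsilon,1-\epsilon/2]$ and $w>-b/2$. Then (A5) and (A7) give $\mathbb E_n\delta h\le-\nu e^{c\Lambda}$. Since $0\le h\le1$, the expected number of steps before $w\le-b/2$, or before the interval ends, is at most $e^{-c\Lambda}/\nu$. The interval contains at least $c/\nu$ steps, so $w\le-b/2$ occurs in it with probability tending to one.

By the mirror estimate, so does $w\ge b/2$. As $x/r=w+o(1)$, the sign of $x$ changes in this interval.

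**Hopping has ended by $m=1+2\epsilon$.** By Lemma 5(b), with probability tending to one there is a first step with $m\in[1+\epsilon,1+2\epsilon]$ and $|w|\ge\frac34\sqrt m$. Suppose $w<0$ there; the other case is the mirror image. Then $h\le e^{-c\Lambda}$, and afterwards $\mathbb E_n\delta h\le\nu e^{-c\Lambda}$.

Stop when $x\ge0$ or $m\ge M+1$. The stopped value of $h$ has mean at most $e^{-c\Lambda}$, whereas $x\ge0$ forces $h\ge e^{-o(\Lambda)}$. By Markov's inequality, a sign change has vanishing probability. Lemma 5(c) covers the rest of the run. This proves Proposition 6. ∎

### 5. Evaluation of the log-odds

**Proof of Theorem 1.** Take $\omega=1-\alpha x$. In the range of (A3) we have $R\asymp r$, and (A1) gives

$$
\omega(u)\,\mathbb E_n(\delta u)^2=2\Delta\eta\,(1+o(r)).
$$

Also $\eta^2=O(\eta r^4/\Lambda)$ and $|\delta u|^3\le C\eta^3$. So (A3) holds with some $\rho$ satisfying $r^3\le\rho=o(r)$. Equal depth means $\int_{x_-}^{x_+}\bar L_x\,dx=0$. Therefore

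$$
D(y)=-\alpha a\int_{-\sqrt y}^{\sqrt y}x(x^3-xy)\,dx+O(y^3)=\frac4{15}\alpha a\,y^{5/2}+O(y^3).
$$

Proposition 6 with $j=1$ gives the theorem. ∎

**Proof of (6).** On the floor, $\nabla L=(\bar L_x,0)$. Differentiating in $x$ at $y=0$ gives $H\mathbf t=(\bar L_{xx},0)=O(x^2)$. By the spectral theorem,

$$
|(\phi(H)-s_0)\mathbf t|\le\operatorname{Lip}(\phi)\,|H\mathbf t|.
$$

Since $|\mathbf t|^2=1+O(x^2)$, we get $s(x)=s_0+O(x^2)$, so $\alpha=0$. Now (A3) holds with $\omega=1$ and $\rho=r^2+r/\Lambda$, and $D\equiv0$. Proposition 6 gives (6). ∎

**The shape of the fork.** Substitute $x=\sqrt y\,X+c_1y$, with a constant $c_1$. In $\bar L_x/(ay^{3/2})$, the term of order $\sqrt y$ is an even polynomial in $X$ of degree at most four, with $X^4$ coefficient $-\chi$. The shift adds $c_1(3X^2-1)$ to it, so we may set its $X^2$ coefficient to $6\chi/5$. Equal depth forces its integral over $[-1,1]$ to vanish, which fixes the constant term. Thus

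$$
\begin{gathered}
\bar L_x=ay^{3/2}\big[f_0(X)-\chi\sqrt y\,f_1(X)+O(y)\big],\\
f_0=X^3-X,\qquad f_1=(X^2-1)(X^2-\tfrac15).
\end{gathered}\tag{A8}
$$

The remainder stays $O(y)$ under differentiation in $X$, on bounded sets. The minima lie at $X=\pm1+O(y)$, and $f_1'(\pm1)=\pm8/5$. This proves (3).

**Proof of (7) and (8).** Here $u=x$ and $\delta u=-\eta(L_x+\xi_n)$. Therefore

$$
\mathbb E_n\delta u=-\eta L_x,\qquad \mathbb E_n(\delta u)^2=\eta^2(\phi+L_x^2),\qquad \mathbb E_n(\delta u)^3=-\eta^3(L_x^3+3L_x\phi).
$$

Since $L_x=O(r^3)$, condition (A3) holds with $\omega=s_0/\phi(L_{xx})$ and $\rho=r^6$. Between the minima, $L_{xx}=O(y)$ and $\int|L_x|\,dx=O(y^2)$.

In case (i), $\omega=1-k|L_{xx}|+O(y^2)$. On each side of the ridge, $|L_x|$ rises from zero to a single maximum $M_\pm$ and returns to zero. Because $f_1(\pm1/\sqrt3)=-4/45$, Eq. (A8) gives

$$
M_\pm=ay^{3/2}\Big[\frac2{3\sqrt3}\mp\frac4{45}\chi\sqrt y+O(y)\Big].
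$$

Since $\int L_x|L_{xx}|\,dx=M_-^2-M_+^2$, it follows that

$$
D=-\frac{32}{135\sqrt3}\,ka^2\chi\,y^{7/2}+O(y^4).
$$

Proposition 6 with $j=3$ gives (7).

In case (ii), expand $\omega=\psi(L_{xx})$ to second order. The constant term integrates to zero by equal depth, and the linear term does so by (9). Hence

$$
D=\tfrac12\psi''(0)\int L_xL_{xx}^2\,dx+O(y^5).
$$

Insert (A8). The leading integrand $f_0f_0'^2$ is odd, and direct integration gives

$$
\int_{-1}^1f_1f_0'^2\,dX=0,\qquad \int_{-1}^12f_0f_0'f_1'\,dX=-\frac{128}{525}.
$$

Thus $D=\frac{64}{525}\psi''(0)\,a^3\chi\,y^{9/2}+O(y^5)$. Proposition 6 with $j=5$ gives (8). ∎

### 6. Noise that vanishes at the inflection points

**Proof of Proposition 4.** Consider the right valley. Its inflection point satisfies $x_{\rm i}(y)=\sqrt{y/3}+O(y)$ and $|x_{\rm i}'(y)|\le Cy^{-1/2}$. Let $\Gamma_n=x_n-x_{\rm i}(y_n)\ge0$.

If $x_n\ge\frac34\sqrt y$, the step has size $O(\eta x_n)$ and cannot reach the inflection point. Otherwise $-L_x\ge cy^{3/2}$ and $|L_{xx}|\le C\sqrt y\,\Gamma_n$. Minimizing over $\Gamma_n$ gives

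$$
\begin{aligned}
\Gamma_{n+1}&\ge\Gamma_n-C\eta y^{1/4}\sqrt{\Gamma_n}+c\eta y^{3/2}-\frac C{N\sqrt y}\\
&\ge c\eta y^{3/2}-C\eta^2\sqrt y-\frac C{N\sqrt y}.
\end{aligned}
$$

This is positive when $y\ge C'(\eta+(\eta N)^{-1/2})$ with $C'$ large. The left valley is treated in the same way. ∎
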